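# The cost of advection in compressed solving: lower bounds and nearly matching algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed solving (CORSING) approximates the solution of a PDE by $s$ trial functions, using a few random tests. For advection speed $b$, the available analysis requires a number of tests proportional to $b^2$ and loses a factor $b$ in accuracy. We determine how far this can be improved for the Dirichlet problem $-\Delta u+b\,\partial_xu+\eta u=f$ on $(0,1)^d$, with constant $b\ge1$, sine tests, and a piecewise linear tensor-product wavelet trial basis. The target is an $H^1$ error of at most a $b$-independent multiple of the best $s$-term error, plus a small multiple of the norm of $u$. Assume that $0\le\eta\le b$, that the trial space resolves the outflow layer, and that $s$ exceeds a constant. Up to logarithmic factors, the optimal number of tests over all randomized, adaptive algorithms is then $s+\sqrt b$ for $d=1$, and $s+\min\{s\sqrt b,\ b\,s^{(d-2)/(d-1)}\}$ for $d\ge2$. If the tests are drawn independently, as in CORSING, and if $d\ge2$ and $s\le b^{(d-1)/2}$, it is $(sb)^{d/(d+1)}$ instead. Adding at most two test functions per transverse frequency removes the dependence on $b$.

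*Key words and phrases.* Compressed sensing, Petrov-Galerkin method, advection-dominated problems, boundary layers, information-based complexity.

## 1. Introduction

The CORSING method [7] recovers an $s$-term approximation to the solution of a PDE, out of $N$ trial functions, from $m\ll N$ Petrov-Galerkin equations. Brugiapaglia, Nobile, Micheletti, and Perotto [8] analyzed it for $-u''+bu'+\eta u=f$ on $(0,1)$, with hierarchical hat trial functions and the first $M$ sine test functions. Their Proposition 4.4 requires
$$m\gtrsim s\,(\log M+b^2+\eta^2)\,[s\log(N/s)+\log(s/\varepsilon)],\tag{1}$$
and multiplies the best $s$-term error by a constant of order $1+|b|+|\eta|$. A uniform mesh resolves the boundary layer with $O(b)$ nodes, so (1) promises no compression on such a mesh. We ask how much of this loss is unavoidable.

A heuristic explains the answer in one dimension. For large $b$ and $\eta=0$, the outflow layer has height about $b^{-1}\int_0^1f$, and the $H^1$ norm amplifies errors in this height by $\sqrt b$. With $m$ random sine coefficients of $f$, the integral can be estimated only to within $\|f\|_{L^2}/m$. This suggests the threshold $m\approx\sqrt b$. In higher dimensions there is one such integral for each transverse frequency, and the cost interacts with the sparsity of the layer profile.

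**Comparison with other techniques.** Brugiapaglia, Dirksen, Jung, and Rauhut [5] made the dependence on $s$ in (1) linear up to logarithms. Their bound remains proportional to the $\ell^1$ norm of the local $a$-coherence, which is at least of order $b^2$ here. The multi-dimensional analysis in [6] is periodic, so it has no outflow layers. We know of no earlier lower bound on the number of tests in terms of $b$.

Several of our tools are established. Sampling by local coherence comes from [14], and coherence conditions on dual vectors appear in [15]. Medians and iterative thresholding are standard in sparse recovery [4, 13]. The lower bounds use Bakhvalov's average-case argument [1] with Gaussian measures [16]. Estimating a family of integrals is akin to parametric integration [12]. Sampling along lines has been studied as an acquisition constraint [3], whereas here it is an advantage. Operator-dependent test functions are a classical remedy for dominant advection [2, 10].

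**Main contributions of the paper.** Define
$$\Phi_1(s,b):=\sqrt b,\qquad \Phi_d(s,b):=\min\{s\sqrt b,\ b\,s^{(d-2)/(d-1)}\}\quad(d\ge2).$$
For the model problem and the bases of Section 2, we prove the following.

1. For all $b\ge1$ and $\eta\ge0$, an error constant depending only on $d$ is attainable with $s+\Phi_d$ sine tests, up to logarithms and an arbitrarily small relative error (Theorem 3.4).
2. Every algorithm based on sine tests needs order $s+\Phi_d$ of them, provided that $\eta\le b$, the trial space resolves the layer, and $s$ exceeds a constant (Theorem 4.4).
3. Under the same assumptions, with $d\ge2$ and $s\le b^{(d-1)/2}$, independently drawn tests require order $(sb)^{d/(d+1)}$, whatever their distribution (Theorem 4.5). This is sharp up to logarithms.
4. With at most two additional test functions per transverse frequency, $s$ tests suffice up to logarithms, uniformly in $b$ and $\eta$ (Theorem 3.4).

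For example, when $d=2$ and $s$ is fixed, the optimal exponent of $b$ is $1/2$, but it is $2/3$ for independent tests. Independence is assumed in [8, Remark 2.4] for the sake of the analysis, and it turns out to have a polynomial price. We count tests throughout, and make no claim about arithmetic cost.

**Outline of the paper.** Section 2 fixes the setting. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 lists open issues.

## 2. Compressed solvers

### 2.1. Notation

Let $\mathcal D=(0,1)^d$, with points $(x,y)\in(0,1)\times(0,1)^{d-1}$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$. Let $U=H_0^1(\mathcal D)$ and $\|u\|_U=\|\nabla u\|$. We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm. Constants in $\lesssim$ and $\asymp$ depend only on $d$, unless further dependence is indicated.

Put $S_q(x)=\sqrt2\sin(\pi qx)$. For $k\in\mathbb N^{d-1}$, put $S_k(y)=\prod_iS_{k_i}(y_i)$ and $\langle k\rangle=\prod_ik_i$. The *sine tests* are
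$$\varphi_\alpha=S_q(x)S_k(y),\qquad\alpha=(q,k)\in\mathbb N^d.$$
The indices with a given $k$ form *line $k$*. For $d=1$ there is a single line, with $S_k=1$, $\langle k\rangle=1$, and $|k|=0$.

### 2.2. The reference problem

Given $b\ge1$, $\eta\ge0$, and $\mathcal F\in U^*$, we seek $u\in U$ such that
$$a(u,v):=(\nabla u,\nabla v)+b(\partial_xu,v)+\eta(u,v)=\mathcal F(v),\qquad\forall v\in U.\tag{2}$$
Since $a(u,u)\ge\|u\|_U^2$, the map $\mathcal F\mapsto u$ is an isomorphism.

### 2.3. The trial basis

Let $\mathcal H_1,\mathcal H_2,\dots$ be the hierarchical hats of [8], whose derivatives are the $L^2$-normalized Haar functions. The first $2^\ell-1$ hats span the space $X_\ell\subset H_0^1(0,1)$ of linear splines with mesh size $2^{-\ell}$. For $d=1$ we take $\psi_j=\mathcal H_j$, which is the $\mathcal{HS}$ setting of [8].

For $d\ge2$, tensor products of hats are not a Riesz basis of $U$ [6]. We therefore orthonormalize the hats in $L^2(0,1)$ by Gram-Schmidt. This gives the Franklin basis $\{f_j\}$ with zero boundary values, which has two standard properties:
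$$\|g'\|^2\asymp\sum_jj^2(g,f_j)^2,\qquad\forall g\in H_0^1(0,1),\tag{3}$$
$$|f_j(x)|+j^{-1}|f_j'(x)|\lesssim j^{1/2}e^{-cj|x-x_j|}.\tag{4}$$
Here $x_j$ is the peak of $\mathcal H_j$ and $c>0$ is absolute. Relation (3) is the multilevel norm equivalence for the spaces $X_\ell$; see [11]. Estimate (4) is due to Ciesielski [9]. It also holds with zero boundary values: $f_j$ is orthogonal to all but three neighboring nodal functions of its mesh, and the tridiagonal, diagonally dominant mass matrix has an exponentially decaying inverse.

For a multi-index $j$, let $f_j$ denote the tensor product. For $d\ge2$ we take $\psi_j=|j|^{-1}f_j$, $j\in\mathbb N^d$. By (3), this is a Riesz basis of $U$.

Fix $n\ge2$, $N=n^d$, and $1\le s\le N$. Let $\mathbf c(u)\in\mathbb R^N$ collect the coefficients of $u$ with indices $j\in[n]^d$, and let $\Psi\mathbf v=\sum_{j\in[n]^d}v_j\psi_j$. The functions $\Psi\mathbf v$ with at most $s$ nonzero coefficients form the set $U_s^N$, and
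$$\sigma_s(u):=\min_{w\in U_s^N}\|u-w\|_U.$$

### 2.4. Accuracy and cost

**Definition 2.1.** A *solver* is a measurable randomized algorithm that knows $b,\eta,s,n$, requests finitely many values $\mathcal F(\varphi_\alpha)$, and returns some $\widehat u\in U$. Its requests may depend on earlier answers. Its *cost* $m$ is the supremum over $\mathcal F$ of the expected number of requests. It is *$(C,\varepsilon)$-accurate* if
$$\mathbb P\{\|\widehat u-u\|_U\le C\sigma_s(u)+\varepsilon\|u\|_U\}\ge2/3,\qquad\forall u\in U.$$

**Definition 2.2.** A solver has *independent tests* if it selects them either by $m$ i.i.d. draws from a fixed distribution on $\mathbb N^d$, or by including each $\alpha$ independently with a fixed probability. In both cases the probabilities may depend on $b,\eta,s,n$.

CORSING has independent tests, and [8, Theorem 3.16] is a statement of $(C,0)$-accuracy.

## 3. Upper bounds

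### 3.1. Preliminary results

We split the solution into a bulk part, which depends stably on the normalized data, and a layer part. Define
$$\rho_\alpha=\pi|\alpha|,\qquad P_\alpha=\rho_\alpha^2+\eta+\mathrm i\pi bq=|P_\alpha|e^{\mathrm i\theta_\alpha},\qquad z_\alpha(u)=\frac{\rho_\alpha}{|P_\alpha|}\,a(u,\varphi_\alpha).$$
Put $\kappa_k=(\pi^2|k|^2+\eta)^{1/2}$ and $\omega_k=(b^2/4+\kappa_k^2)^{1/2}$. The functions
$$E_k^0(x)=e^{bx/2}\frac{\sinh(\omega_k(1-x))}{\sinh\omega_k},\qquad E_k^1(x)=e^{b(x-1)/2}\frac{\sinh(\omega_kx)}{\sinh\omega_k}$$
solve $-E''+bE'+\kappa_k^2E=0$, with boundary values $(1,0)$ and $(0,1)$. Set
$$v_\alpha=\frac{\sqrt2}{\rho_\alpha}\sin(\pi qx-\theta_\alpha)\,S_k,\qquad v_\alpha^\partial=\frac{\sqrt2\sin\theta_\alpha}{\rho_\alpha}\big(E_k^0+(-1)^qE_k^1\big)S_k.$$
Then $Z_\alpha:=v_\alpha+v_\alpha^\partial$ belongs to $U$, and
$$(-\Delta+b\partial_x+\eta)Z_\alpha=\rho_\alpha^{-1}|P_\alpha|\,\varphi_\alpha.$$
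Hence $z_\beta(Z_\alpha)=\delta_{\alpha\beta}$. The sine series of $\mathcal F$ converges in $U^*$, so $u=\sum_\alpha z_\alpha(u)Z_\alpha$ in $U$.

Let $\Pi:H^1(\mathcal D)\to U$ be the Ritz projection of the Laplacian, which does not increase $\|\nabla\cdot\|$. Explicitly,
$$\Pi(gS_k)=\big(g(x)-g(0)G_k(1-x)-g(1)G_k(x)\big)S_k,\tag{5}$$
where $G_k(x)=\sinh(\pi|k|x)/\sinh(\pi|k|)$, or $G_k(x)=x$ if $d=1$. Define
$$V_\alpha=\Pi v_\alpha,\qquad B_\alpha=\Pi v_\alpha^\partial,\qquad T_ku=\sum_{q\ge1}z_{q,k}(u)B_{q,k}.$$

**Lemma 3.1 (Splitting).** *For all $u\in U$ and $\xi\in\ell^2(\mathbb N^d)$,*
$$\sum_\alpha z_\alpha(u)^2\le2\|u\|_U^2,\qquad\Big\|\nabla\sum_\alpha\xi_\alpha v_\alpha\Big\|^2\le2|\xi|^2,\qquad\|B_\alpha\|_U^2\lesssim\frac b{|\alpha|^2}.\tag{6}$$
*Moreover, $u=\sum_\alpha z_\alpha(u)V_\alpha+\sum_kT_ku$ and $\sum_k\|T_ku\|_U^2\le9\|u\|_U^2$.*

*Proof.* Let $\varphi_\alpha^c=\sqrt2\cos(\pi qx)S_k$. Integration by parts gives
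$$z_\alpha(u)=\rho_\alpha\big[\cos\theta_\alpha\,(u,\varphi_\alpha)-\sin\theta_\alpha\,(u,\varphi_\alpha^c)\big].$$
By Bessel's inequality for the derivatives of $u$, both $\sum\rho_\alpha^2(u,\varphi_\alpha)^2$ and $\sum\rho_\alpha^2(u,\varphi_\alpha^c)^2$ are at most $\|u\|_U^2$. Cauchy-Schwarz gives the first bound.

For the second, extend the integration to $x\in(-1,1)$. There the gradients of the $v_\alpha$ are orthogonal and have squared norm $2$.

For the third, multiply the equation for $E=E_k^0$ or $E=E_k^1$ by $E$ and integrate:
$$\|E'\|^2+\kappa_k^2\|E\|^2=\Big[E'E-\frac b2E^2\Big]_0^1=\omega_k\coth\omega_k\le1+\frac b2+\kappa_k.$$
Since $\kappa_k\sin\theta_\alpha\le\kappa_k\pi bq/(\pi^2q^2+\kappa_k^2)\le b/2$, we get $\|\nabla v_\alpha^\partial\|^2\le16b/\rho_\alpha^2$.

The expansion of $u$ follows from $Z_\alpha=V_\alpha+B_\alpha$. Its first sum has norm at most $2\|u\|_U$ by (6), and the $T_ku$ are orthogonal in $U$. This gives the last bound. ∎

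### 3.2. Local coherence of the inverse operator

The local $a$-coherence of [8] bounds the entries of the stiffness matrix. We bound the entries of its inverse instead.

**Lemma 3.2.** *For $g\in H_0^1(0,1)$ and $\alpha=(q,k)$,*
$$\|\mathbf c(gS_k)\|_\infty^2\lesssim\frac{\|gS_k\|_U^2}{\langle k\rangle},\qquad\|\mathbf c(V_\alpha)\|_\infty^2\lesssim\frac1{q\langle k\rangle}.\tag{7}$$
*For $M\in\mathbb N$, the remainder $u_{>M}:=\sum_{\alpha\notin[M]^d}z_\alpha(u)V_\alpha+\sum_{k\notin[M]^{d-1}}T_ku$ satisfies*
$$|\mathbf c(u_{>M})|\lesssim nM^{-1/2}\|u\|_U.\tag{8}$$

*Proof.* The univariate functions $f_j$ and $\mathcal H_j'$, extended by zero, have $L^1$ norm $\lesssim j^{-1/2}$ and total variation $\lesssim j^{1/2}$. Therefore
$$|(e^{\mathrm i\pi q\cdot},f_j)|+|(e^{\mathrm i\pi q\cdot},\mathcal H_j')|\lesssim\min\{j^{-1/2},j^{1/2}/q\}\le q^{-1/2}.\tag{9}$$
For $d=1$ we have $c_j(\Pi v)=(v',\mathcal H_j')$, so (7) follows.

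Let $d\ge2$. For $2^\ell\le j<2^{\ell+1}$, the function $f_j$ is orthogonal to $X_\ell$. Subtracting the interpolant of a Lipschitz function $g\in H_0^1(0,1)$ gives $|(g,f_j)|\lesssim j^{-3/2}\|g'\|_\infty$. Also $|(g,f_j)|\lesssim j^{-1/2}\|g\|_\infty$. The geometric mean of these bounds is
$$j\,|(g,f_j)|\lesssim(\|g\|_\infty\|g'\|_\infty)^{1/2}.\tag{10}$$
For a multi-index $j$, use $|j|\le\sum_ij_i$ and apply (9) and (10) to the transverse factors. For every $g\in H_0^1(0,1)$ this gives
$$|c_j(gS_k)|\lesssim\langle k\rangle^{-1/2}\,(j_1+|k|)\,|(g,f_{j_1})|.$$
With (3), this proves the first bound in (7).

By (5), $V_\alpha=\rho_\alpha^{-1}gS_k$ with $\|g\|_\infty\lesssim1$ and $\|g'\|_\infty\lesssim\rho_\alpha$. Using (10), (9), and $\|G_k\|\lesssim|k|^{-1/2}$, we find
$$(j_1+|k|)\,|(g,f_{j_1})|\lesssim\rho_\alpha^{1/2}+|k|q^{-1/2}+|k|^{1/2}\lesssim\rho_\alpha q^{-1/2}.$$
This proves the second bound.

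For any $d$, write $u_{>M}=\sum_kg_kS_k$. If $k\notin[M]^{d-1}$, then $g_kS_k$ is the corresponding component of $u$, and $\|g_k\|\le M^{-1}\|g_kS_k\|_U$. Otherwise,
$$\|g_k\|_\infty\lesssim\sum_{q>M}|z_{q,k}|/q\le M^{-1/2}\Big(\sum_qz_{q,k}^2\Big)^{1/2}.$$
Now (8) follows from (6), since $|\mathbf c(v)|\lesssim n\|v\|$ for $d\ge2$ and $|\mathbf c(v)|\lesssim n\|v\|_\infty$ for $d=1$. ∎

### 3.3. The procedure

Fix an integer $A\ge1$, to be chosen depending only on $d$. Let $M=An^2$, and let $L$ be the least odd integer with $L\ge4+\log_2N$.

Consider a countable set $I$, a vector $\xi\in\ell^2(I)$, and vectors $\mathbf g_i\in\mathbb R^N$ with $\|\mathbf g_i\|_\infty^2\le\nu_i$, where $\nu_i>0$ and $\sum_i\nu_i<\infty$. Draw $L$ independent sets $I_1,\dots,I_L$, each containing every $i$ independently with probability $p_i=\min\{1,As\nu_i\}$. Let $\mathrm{Med}(\xi,\mathbf g,\nu)$ be the componentwise median of the $L$ vectors $\sum_{i\in I_l}p_i^{-1}\xi_i\mathbf g_i$. Only the drawn entries of $\xi$ are needed to compute it.

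**Lemma 3.3.** $\ \mathbb E\|\mathrm{Med}(\xi,\mathbf g,\nu)-\sum_i\xi_i\mathbf g_i\|_\infty^2\le32|\xi|^2/(As)$.

*Proof.* Each component of each of the $L$ vectors is unbiased, with variance at most
$$\sum_i(p_i^{-1}-1)\xi_i^2\nu_i\le v:=|\xi|^2/(As).$$
By Chebyshev's inequality, the squared error of one median exceeds $\lambda\ge16v$ with probability at most $2^L(v/\lambda)^{L/2}$. The expectation is thus at most
$$16v+N\int_{16v}^\infty(4v/\lambda)^{L/2}\,d\lambda\le32v.\qquad∎$$

The space $\mathrm{span}\{B_{q,k}:q\in\mathbb N\}$ has dimension at most two. Choose a $U$-orthonormal basis $\{e_{k,i}\}_i$ of it, and define
$$\chi_{k,i}=\sum_q\frac{\rho_{q,k}}{|P_{q,k}|}\,(B_{q,k},e_{k,i})_U\,\varphi_{q,k}.$$
By (6) the series converges in $U$, and $a(r,\chi_{k,i})=(T_kr,e_{k,i})_U$ for all $r\in U$.

We estimate $\mathbf c(r)$ by a vector $\widehat{\mathbf c}(r)$, the sum of a bulk estimate and a layer estimate. In each use of $\mathrm{Med}$ below, the constant in $\nu$ is chosen so that $\nu$ is a valid bound by (6) and (7).

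The *bulk estimate* is $\mathrm{Med}$ over $\alpha\in[M]^d$, with $\xi_\alpha=z_\alpha(r)$, $\mathbf g_\alpha=\mathbf c(V_\alpha)$, and $\nu_\alpha\asymp1/(q\langle k\rangle)$.

The *layer estimate* has three variants, all restricted to $k\in[M]^{d-1}$.

- **(E) Enriched tests.** Use $\mathrm{Med}$ with $\xi_{k,i}=a(r,\chi_{k,i})$, $\mathbf g_{k,i}=\mathbf c(e_{k,i})$, and $\nu_{k,i}\asymp1/\langle k\rangle$. This is the only variant that uses tests other than sines.
- **(L) Line sampling.** Proceed as in (E), but replace $\xi_{k,i}$ by
$$\widetilde\xi_{k,i}=\sum_{q\in\mathcal Q_k}\frac{z_{q,k}(r)}{\widetilde p_{q,k}}\,(B_{q,k},e_{k,i})_U.$$
The set $\mathcal Q_k$ contains each $q$ with probability $\widetilde p_{q,k}=\min\{1,Ab/(q^2+|k|^2)\}$, independently of all other draws. These tests are performed only on the lines drawn by $\mathrm{Med}$.
- **(I) Independent tests.** Use $\mathrm{Med}$ over $\alpha\in\mathbb N\times[M]^{d-1}$, with $\xi_\alpha=z_\alpha(r)$, $\mathbf g_\alpha=\mathbf c(B_\alpha)$, and $\nu_\alpha\asymp b/(|\alpha|^2\langle k\rangle)$.

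**Algorithm 3.1.**

1. Set $\mathbf u^0=0$.
2. For $l=0,\dots,\lceil\log_2(1/\varepsilon)\rceil-1$, using fresh draws, let $\mathbf u^{l+1}$ retain the $s$ entries of largest modulus of $\mathbf u^l+\widehat{\mathbf c}(u-\Psi\mathbf u^l)$.
3. Return the function $\widehat u\in U_s^N$ whose coefficients are the last iterate.

Testing a residual costs one request, because $a(u-\Psi\mathbf u^l,\varphi)=\mathcal F(\varphi)-a(\Psi\mathbf u^l,\varphi)$. All draws can be made in advance. In variant (I), their union includes distinct indices independently, so Definition 2.2 applies.

### 3.4. Recovery error analysis

**Theorem 3.4 (Upper bounds).** *There is a constant $C_d$, depending only on $d$, such that for all $b\ge1$, $\eta\ge0$, $\varepsilon\in(0,1/2]$, and $u\in U$, each variant of Algorithm 3.1 satisfies*
$$\big(\mathbb E\|\widehat u-u\|_U^2\big)^{1/2}\le C_d\,\sigma_s(u)+\varepsilon\|u\|_U.$$
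*In particular, it is $(2C_d,2\varepsilon)$-accurate. Its cost is $m\lesssim\log(1/\varepsilon)\,(s\log^{d+1}n+W)$, where*
$$W=\begin{cases}\sqrt b&\text{for (L), }d=1,\\ \Phi_d(s,b)\log^dn&\text{for (L), }d\ge2,\\ (sb)^{d/(d+1)}\log n&\text{for (I)},\\ 0&\text{for (E)}.\end{cases}$$

*Proof.* We bound the error of one estimate, deduce a contraction, and then count the tests.

*One estimate.* Let $|\mathbf e|_{(2s)}$ be the Euclidean norm of the $2s$ largest entries of $\mathbf e$. This is a norm, bounded by both $|\mathbf e|$ and $\sqrt{2s}\,\|\mathbf e\|_\infty$. We claim that
$$\mathbb E\,|\widehat{\mathbf c}(r)-\mathbf c(r)|_{(2s)}^2\lesssim A^{-1}\|r\|_U^2.\tag{11}$$
In variants (E) and (I), every vector $\xi$ used satisfies $|\xi|\lesssim\|r\|_U$ by Lemma 3.1. The sums being estimated add up to $\mathbf c(r)-\mathbf c(r_{>M})$. So (11) follows from Lemma 3.3 and (8).

In variant (L), independence and (6) give
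$$\mathbb E|\widetilde\xi-\xi|^2\le\sum_\alpha(\widetilde p_\alpha^{-1}-1)\,z_\alpha(r)^2\,\|B_\alpha\|_U^2\lesssim A^{-1}\|r\|_U^2.$$
The $e_{k,i}$ are orthonormal, so $|\sum(\widetilde\xi_{k,i}-\xi_{k,i})\,\mathbf c(e_{k,i})|\lesssim|\widetilde\xi-\xi|$. Applying Lemma 3.3 to $\widetilde\xi$, conditionally on the sets $\mathcal Q_k$, proves (11) in this case too.

*Contraction.* Let $\Psi\mathbf u^*$ attain $\sigma_s(u)$. The vector thresholded at step $l$ is $\mathbf v=\mathbf c(u)+\mathbf e$, where $\mathbf e$ is the estimation error for $r=u-\Psi\mathbf u^l$. On the union of the supports of $\mathbf u^{l+1}$ and $\mathbf u^*$, the former is at least as close to $\mathbf v$ as the latter. Hence
$$|\mathbf u^{l+1}-\mathbf u^*|\le2|\mathbf v-\mathbf u^*|_{(2s)}\le2|\mathbf e|_{(2s)}+2|\mathbf c(u-\Psi\mathbf u^*)|.$$
Put $\Delta_l=(\mathbb E\|u-\Psi\mathbf u^l\|_U^2)^{1/2}$. The Riesz property and (11) give
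$$\Delta_{l+1}\le C'\sigma_s(u)+C'A^{-1/2}\Delta_l,$$
with $C'$ depending only on $d$. Choosing $A\ge4C'^2$ proves the error estimate with $C_d=2C'$. Accuracy follows from Markov's inequality.

*Cost of one step.* We have $L\lesssim\log n$ and $\log M\lesssim\log n$. The bulk estimate costs $\lesssim Ls\log^dM$, and the layer estimate (E) costs $\lesssim Ls\log^{d-1}M$.

In variant (L), line $k$ is drawn with probability $\lesssim\min\{1,Ls/\langle k\rangle\}$. Independently of this, $\mathcal Q_k$ has expected size $\lesssim\min\{\sqrt b,b/|k|\}$. This settles $d=1$. For $d\ge2$, the sum of $1/\langle k\rangle$ over a shell $K\le\|k\|_\infty<2K$ in $[M]^{d-1}$ is $\lesssim\log^{d-2}M$. The shell therefore costs at most a constant times
$$\log^{d-1}n\cdot\min\{K^{d-1},s\}\cdot\min\{\sqrt b,b/K\}\le\Phi_d(s,b)\log^{d-1}n,$$
where we used $\min\{K^{d-1},s\}\le Ks^{(d-2)/(d-1)}$. There are $\lesssim\log n$ dyadic shells.

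In variant (I), put $X=(sb)^{1/(d+1)}$. The layer estimate costs
$$\lesssim L\sum_\alpha\min\Big\{1,\frac{X^{d+1}}{|\alpha|^2\langle k\rangle}\Big\}.$$
The indices with $\|\alpha\|_\infty\le X$ contribute at most $X^d$ to the sum. On the shell $2^iX<\|\alpha\|_\infty\le2^{i+1}X$, use $\min\{1,\lambda\}\le\lambda^p$ with $p=(2d+1)/(2d+2)$. The shell contributes
$$\lesssim X^{(d+1)p}\,(2^iX)^{1-2p+(d-1)(1-p)}=2^{-i/2}X^d.$$
Summing over $i\ge0$ completes the proof. ∎

**Remark 3.5.** The factor $b$ in the error estimate of [8] is inherent in the residual minimized there, even when all tests are used. Take $d=s=1$ and $\eta=0$. The full squared residual of an error $e$ is $\|e'\|^2+b^2\|e-\int_0^1e\|^2$. Let $u=\psi_j+(\lambda/b)\psi_1$ with $\max\{b,4\}\le j\le n$. The candidate $(\lambda/b)\psi_1$ has residual at most $\sqrt2$. Every multiple of $\psi_j$ has residual $\gtrsim\lambda$, as one sees outside the support of $\psi_j$. For a large constant $\lambda$, the minimizer thus omits $\psi_j$. Its error is at least $1$, whereas $\sigma_1(u)\le\lambda/b$.

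## 4. Lower bounds

Throughout this section, fix $C\ge1$ and $\varepsilon\in[0,1)$, and consider a $(C,\varepsilon)$-accurate solver of cost $m$ that uses sine tests.

### 4.1. Preliminary results

We let $u$ be a linear function of a finite-dimensional centered Gaussian vector, independent of the solver's randomness. Let $\mathcal G$ be the $\sigma$-algebra generated by that randomness and by the requests and answers.

Given $\mathcal G$, the Gaussian vector has the same law as if the performed tests had been fixed in advance (cf. [16, Chapter 6]). Indeed, once the solver's randomness is fixed, the event that it performs exactly a given finite sequence of tests depends only on the values of those tests.

**Lemma 4.1.** *Let $w$ be a random element of $U_s^N$ with $\|w\|_U\ge\lambda|\gamma|$, where $\lambda>0$, $\gamma$ is standard Gaussian in $\mathbb R^t$, and $u,w,\gamma$ are linear functions of the same Gaussian vector. Then*
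$$\lambda^2t\lesssim_{C,\varepsilon}\mathbb E\|u-w\|_U^2+\mathbb E\big\|\mathbb E[w|\mathcal G]\big\|_U^2.$$

*Proof.* Let $\bar u=\mathbb E[u|\mathcal G]$. Given $\mathcal G$, the difference $u-\bar u$ is symmetric and $\widehat u$ is fixed. By the triangle inequality, $\|\widehat u-u\|_U\ge\|u-\bar u\|_U$ with probability at least $1/2$. Combine this with accuracy and with $\sigma_s(u)\le\|u-w\|_U$. With probability at least $1/6$,
$$(1-\varepsilon)\|w\|_U\le(C+1)\|u-w\|_U+\|\bar u\|_U.$$
Chernoff's bound gives $\mathbb P\{|\gamma|^2\le t/400\}\le(e/400)^{t/2}<1/12$. So the right-hand side is at least $(1-\varepsilon)\lambda\sqrt t/20$ with probability at least $1/12$. Take second moments, write $\bar u=\mathbb E[w|\mathcal G]+\mathbb E[u-w|\mathcal G]$, and apply Jensen's inequality. ∎

As a first application, let $u=w$ be standard Gaussian, with respect to $(\cdot,\cdot)_U$, in the span of $s$ trial functions. Each test lowers the trace of the conditional covariance by at most one, so $\mathbb E\|\mathbb E[w|\mathcal G]\|_U^2\le m$. Thus
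$$m\gtrsim_{C,\varepsilon}s.\tag{12}$$

The next lemma shows that a bounded number of terms approximates the outflow layer on many lines at once.

**Lemma 4.2 (The layer is compressible).** *Let $\delta\in(0,1/4]$, and let the integer $R$ be large enough in terms of $\delta$ and $d$. Assume $b\ge R$, $n\ge Rb$, and $0\le\eta\le b$. Then there is a combination $g$ of at most $R$ of the first $n$ hats (if $d=1$), or of the first $n$ univariate Franklin functions (if $d\ge2$), such that $\|g'\|\asymp\sqrt b$ and, whenever $\|k\|_\infty\le b/R$,*
$$\|(E_k^1-g)'\|\le\delta\sqrt b.$$
*If $d\ge2$, then also $\|g\|+\|E_k^1\|\le\delta R/\sqrt b$.*

*Proof.* Put $\mu=\omega_k-b/2$ and $\lambda=b+\mu$. Then $\mu/b\le\kappa_k^2/b^2\lesssim1/R$, and
$$(E_k^1)'=\frac{\lambda e^{\lambda(x-1)}+\mu e^{-\lambda-\mu x}}{1-e^{-2\omega_k}},\qquad0\le E_k^1\le e^{b(x-1)}.$$
Since $\|\lambda e^{\lambda(x-1)}-be^{b(x-1)}\|^2\le\mu^2/(4b)$, for large $R$ we obtain
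$$\|(E_k^1)'-be^{b(x-1)}\|\le\delta\sqrt b/4.$$

Derivatives of $C_c^\infty(0,\infty)$ functions are dense in $L^2(0,\infty)$. Fix such a function $h$ with $\int_0^\infty(h'(r)+e^{-r})^2dr\le\delta^2/16$, and set $h_b(x)=h(b(1-x))$. For large $R$, we have $h_b\in H_0^1(0,1)$ and
$$\|h_b'-be^{b(x-1)}\|\le\delta\sqrt b/4.$$
Let $g_0\in X_\ell$ interpolate $h_b$, with $2^\ell\asymp_\delta b$ so large that $\|(g_0-h_b)'\|\le\delta\sqrt b/4$. Then $\|g_0\|_\infty+\|g_0'\|_{L^1}\lesssim_\delta1$, and the support of $g_0$ has length $\lesssim_\delta1/b$.

By (4), $\sum_{j<2^\ell}|f_j(x)|\lesssim2^{\ell/2}$, and the Haar functions satisfy the same bound. Consequently,
$$\sum_j|(g_0',\mathcal H_j')|\lesssim2^{\ell/2}\|g_0'\|_{L^1}\lesssim_\delta\sqrt b,\qquad\sum_jj\,|(g_0,f_j)|\lesssim2^{3\ell/2}\|g_0\|_{L^1}\lesssim_\delta\sqrt b.$$
Form $g$ by keeping the terms of $g_0$ that give the $R$ largest summands in the relevant sum. The discarded summands have $\ell^2$ norm $\lesssim_\delta\sqrt{b/R}$. Hence, using (3) when $d\ge2$, we have $\|(g-g_0)'\|\le\delta\sqrt b/4$ for large $R$.

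The four bounds add up to the claimed estimate. The last three give $\|g'\|\asymp\sqrt b$, because $0.65\sqrt b\le\|be^{b(x-1)}\|\le\sqrt b$. For $d\ge2$, orthonormality gives $\|g\|\le\|g_0\|\lesssim_\delta b^{-1/2}$, while $\|E_k^1\|\le b^{-1/2}$. Finally, $2^\ell\le n$ for large $R$. ∎

### 4.2. Hiding a sparse layer

We construct a solution that is close to a sparse layer. Its data are spread along many lines and masked by noise that creates no layer.

**Proposition 4.3.** *There are $\delta,c_0>0$ and $R\in\mathbb N$, depending only on $d,C,\varepsilon$, with the following property. Assume $n\ge Rb$ and $0\le\eta\le b$. Let $t,K,Q$ be positive integers with*
$$t\le\min\{s/R,\ (\delta K/4)^{d-1}\},\qquad K\le Q\le b/R.\tag{13}$$
*Let $\Lambda\subseteq[K]^{d-1}$ omit at most $\delta^2(\delta K)^{d-1}$ indices. Call a line $k\in\Lambda$ saturated if more than $Q/2$ of its tests are requested, and let $N_{\rm sat}$ count these lines. Then there is a random solution $u$ for which*
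$$\mathbb EN_{\rm sat}+\frac{mQ}b\ge c_0t.\tag{14}$$

*Proof.* We define $u$, show that it is nearly sparse, and bound what the tests reveal about it. The value of $\delta\le1/4$ is fixed in the second step. Take $R\ge\delta^{-2}$ and $g$ as in Lemma 4.2.

*Construction.* Choose a set $J$ of $t$ integer multi-indices in $(\delta K/2,\delta K]^{d-1}$, which is possible by (13). With $\gamma$ standard Gaussian in $\mathbb R^J$, define
$$\Theta(y)=\sum_{j\in J}\gamma_jf_j(y),\qquad w=g(x)\Theta(y),\qquad\beta_k=(\Theta,S_k)=\mathbf a_k\cdot\gamma,$$
where $\mathbf a_k=((f_j,S_k))_{j\in J}$. For $d=1$ this means $t=1$ and $\Theta=\beta_k=\gamma$, and terms with transverse derivatives are absent.

Since $Rt\le s$ and $K\le n$, we have $w\in U_s^N$. For $d\ge2$, we have $\|\nabla\Theta\|\lesssim K|\gamma|$ by (3), and $K(\|g\|+\|E_k^1\|)\le\delta\sqrt b$ for $k\in[K]^{d-1}$ by Lemma 4.2. Hence, for every $d$ and every value of $\gamma$,
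$$\|w\|_U\asymp\sqrt b\,|\gamma|.\tag{15}$$
For $j\in J$, (4) gives $(f_j,S_k)^2\lesssim(\delta K)^{1-d}$. By (3),
$$\sum_{k\notin[K]^{d-1}}(f_j,S_k)^2\le K^{-2}\|\nabla f_j\|^2\lesssim\delta^2.$$
Together with the assumption on $\Lambda$, these bounds yield
$$|\mathbf a_k|^2\lesssim t(\delta K)^{1-d},\qquad\mathbb E\sum_{k\notin\Lambda}\beta_k^2\lesssim\delta^2t.\tag{16}$$

For $k\in\Lambda$ and $Q<q\le3Q$, take further independent standard Gaussians $\zeta_{q,k}$. On each line these indices form two parity classes of size $Q$. Let $\bar\zeta_{q,k}$ be the average of $\zeta_{\cdot,k}$ over the class of $q$. Set
$$\tau^2=\frac{\delta^2bt}{QK^{d-1}},\qquad Y_{q,k}=\beta_k+\tau(\zeta_{q,k}-\bar\zeta_{q,k}),\qquad z_\alpha=\frac{(-1)^q\rho_\alpha}{2\sqrt2\,Q\sin\theta_\alpha}\,Y_\alpha.$$
Put $z_\alpha=0$ for all other $\alpha$, and let $u=\sum_\alpha z_\alpha Z_\alpha$. Since $\sum_q(-1)^qY_{q,k}=0$ and $\sum_qY_{q,k}=2Q\beta_k$,
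$$u=\sum_\alpha z_\alpha v_\alpha+\sum_{k\in\Lambda}\beta_kE_k^1S_k.$$

*Near sparsity.* For the indices used, $\rho_\alpha\asymp Q$ and $\tan\theta_\alpha\gtrsim bQ/(Q^2+b)\gtrsim1$. So $|z_\alpha|\lesssim|Y_\alpha|$. Using $Q\le\delta^2b$, we get
$$\mathbb E|z|^2\lesssim Qt+\tau^2QK^{d-1}\le2\delta^2bt.$$
Now write
$$u-w=\sum_\alpha z_\alpha v_\alpha+\sum_{k\in\Lambda}\beta_k(E_k^1-g)S_k-g\sum_{k\notin\Lambda}\beta_kS_k.$$
The squared gradient norm of the first term is at most $2|z|^2$ by (6). That of the second is $\lesssim\delta^2b|\gamma|^2$ by Lemma 4.2. That of the third is at most
$$\|g'\|^2\sum_{k\notin\Lambda}\beta_k^2+\|g\|^2\|\nabla\Theta\|^2\lesssim b\sum_{k\notin\Lambda}\beta_k^2+\delta^2b|\gamma|^2.$$
With (16), we obtain $\mathbb E\|u-w\|_U^2\lesssim\delta^2bt$. Lemma 4.1 and (15) then give
$$t\lesssim_{C,\varepsilon}\delta^2t+\mathbb E\big|\mathbb E[\gamma|\mathcal G]\big|^2.$$
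The constant does not depend on $\delta$. Fixing $\delta$ small enough, we conclude that
$$t\lesssim_{C,\varepsilon}\mathbb E\big|\mathbb E[\gamma|\mathcal G]\big|^2=t-\mathbb E\operatorname{tr}\operatorname{Cov}(\gamma|\mathcal G).\tag{17}$$

*Information in the tests.* A test returns either zero or a known multiple of one $Y_\alpha$. Consider a fixed set of tests, with $m_k$ of them on line $k$.

Suppose that $l\le Q/2$ entries of one parity class are observed. Given $\gamma$, they are Gaussian with mean $\beta_k\mathbf 1$ and covariance $\tau^2(\mathbf I_l-Q^{-1}\mathbf 1\mathbf 1^\intercal)$. Their Fisher information about $\beta_k$ is
$$\frac{l}{\tau^2(1-l/Q)}\le\frac{2l}{\tau^2}.$$
The noise is independent across classes and lines. So, given the data on the unsaturated lines, $\gamma$ has covariance $(\mathbf I+\mathbf F)^{-1}$, where
$$0\preceq\mathbf F\preceq2\tau^{-2}\sum_{k\in\Lambda}m_k\,\mathbf a_k\mathbf a_k^\intercal.$$
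The trace of this covariance is at least $t-\operatorname{tr}\mathbf F$. By (16) and the choice of $\tau$,
$$\operatorname{tr}\mathbf F\lesssim\delta^{-d-1}\,\frac Qb\sum_km_k.$$

On each saturated line, reveal $\beta_k$ and all the $\zeta_{q,k}$. This can only decrease the covariance. These $\zeta_{q,k}$ are independent of $\gamma$ and of the other lines, so the effect is to condition on one linear functional of $\gamma$. For a covariance bounded by $\mathbf I$, this lowers the trace by at most one.

By the observation opening Section 4.1, these bounds apply to the tests that the solver actually performs. Therefore
$$t-\mathbb E\operatorname{tr}\operatorname{Cov}(\gamma|\mathcal G)\lesssim\mathbb EN_{\rm sat}+\delta^{-d-1}mQ/b.$$
Together with (17), this proves (14). ∎

### 4.3. Arbitrary solvers

From now on, $\delta$ and $R$ are as in Proposition 4.3, and implied constants depend on $d,C,\varepsilon$.

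**Theorem 4.4 (General lower bound).** *Let $R\le s\le N$, $n\ge Rb$, and $0\le\eta\le b$. Every $(C,\varepsilon)$-accurate solver that uses sine tests, adaptively or not, has cost*
$$m\gtrsim s+\Phi_d(s,b).$$

*Proof.* By (12), it suffices to prove $m\gtrsim\Phi_d$. If $d=1$, take $t=K=1$. If $d\ge2$, take
$$t=\lfloor s/R\rfloor,\qquad K=\lceil4t^{1/(d-1)}/\delta\rceil\asymp s^{1/(d-1)}.$$
Let $Q=\max\{K,\lceil\sqrt b\rceil\}$ and $\Lambda=[K]^{d-1}$. In both cases $tb/Q\asymp\Phi_d(s,b)$.

If $Q>b/R$, then $\Phi_d\lesssim s$ and (12) suffices. Otherwise (13) holds. Since $Q^2\ge b$, we have $\mathbb EN_{\rm sat}\le2m/Q\le2mQ/b$. So (14) gives $m\gtrsim tb/Q$. ∎

In the setting of [8], that is for $d=1$, the dependence on $b$ is determined without logarithmic loss. Fix $C\ge2C_1$ and $\varepsilon\in(0,1)$. Under the hypotheses of Theorem 4.4, the least cost $m^*$ of a $(C,\varepsilon)$-accurate solver satisfies
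$$s+\sqrt b\ \lesssim\ m^*\ \lesssim\ s\log^2N+\sqrt b.$$

### 4.4. Independent tests

Variant (L) chooses a few lines at random and tests each of them heavily. With independent tests, the lines likely to be tested heavily are known in advance, and the layer can avoid them.

**Theorem 4.5 (The price of independence).** *In addition to the hypotheses of Theorem 4.4, let $d\ge2$ and $s\le b^{(d-1)/2}$. Every $(C,\varepsilon)$-accurate solver with independent sine tests has cost*
$$m\gtrsim(sb)^{d/(d+1)}.$$

*Proof.* Put $X=(sb)^{1/(d+1)}$. The assumption on $s$ gives $s\le X^{d-1}$ and $X\le\sqrt b$. For bounded $b$ the claim follows from (12), so we may assume that $b$ is large. Take $t=\lfloor s/R\rfloor$ and $K=Q=\lceil4X/\delta\rceil$. Then (13) holds, and $Q$ is large as well.

Let $\Lambda$ consist of the $k\in[Q]^{d-1}$ whose line receives at most $Q/(4e)$ draws in expectation. This set is deterministic. If it omits more than $\delta^2(\delta Q)^{d-1}$ indices, then $m\gtrsim Q^d\asymp X^d$, as claimed.

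Otherwise Proposition 4.3 applies. The number of draws on a line is a sum of independent Bernoulli variables. By Chernoff's bound, a line in $\Lambda$ is saturated with probability at most $2^{-Q/2}$. For large $b$ we thus have
$$\mathbb EN_{\rm sat}\le Q^{d-1}2^{-Q/2}\le c_0/2.$$
Now (14) gives $m\gtrsim tb/Q\asymp X^d$. ∎

**Remark 4.6.** In this range $\Phi_d=s\sqrt b$. Up to logarithms, independence therefore multiplies the optimal cost by
$$\big(b^{(d-1)/2}/s\big)^{1/(d+1)}.$$
Section 6 of [8] asks whether its sampling distribution is the best possible. For $d\ge2$, fixed $s\ge R$, $n\ge Rb$ polynomial in $b$, and $b\to\infty$, no distribution for i.i.d. draws attains the optimal cost, whatever the recovery method.

## 5. Conclusions

For the model problem (2), the factor $b^2+\eta^2$ in the number of tests and the growth of the error constant can both be avoided by changing the sampling and the recovery. In one dimension, an additive term $\sqrt b$ remains. It cannot be removed with sine tests once $\eta\le b$ and the sparse trial functions can represent the layer. In higher dimensions the corresponding term is $\Phi_d(s,b)$, and independent sampling can be polynomially worse. Variant (E) shows that the obstruction lies in the test basis.

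Several issues remain open. We have not determined the logarithmic factors, or whether the term $\varepsilon\|u\|_U$ in Theorem 3.4 can be dropped at the same cost. The proofs use separation of variables, so oblique and variable advection fields are not covered. The lower bounds for $d\ge2$ rely on anisotropic trial functions that compress the layer, and we make no claim for isotropic wavelets.
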